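# DIFFERENTIABILITY OF A MIN MAX VIA THE SIGN OF ITS INCREMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Delfour and Zolésio expresses the right derivative of a Min Max with respect to a parameter as an Inf Sup of partial derivatives over the solution sets. It assumes that these sets are nonempty and satisfy sequential continuity conditions, and that the partial derivative exists on a common interval and is suitably semicontinuous. We give a shorter proof under the same hypotheses. Subtracting a linear function of the parameter reduces the formula to a statement about signs, which follows by monotonicity. Under the corresponding hypotheses, the same argument proves the theorem of Correa and Seeger on functionals with saddle points.

**Key words.** minimax, one-sided derivative, shape sensitivity analysis

**AMS(MOS) subject classifications.** 49K35, 49Q12, 90C31

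**1. Introduction.** In control and in shape design, a cost function constrained by a state equation can often be written as

$$g(t)=\inf_{x\in\mathcal A}\ \sup_{y\in\mathcal B}\ G(t,x,y),$$

where $G$ is a Lagrangian and $t\ge 0$ measures a perturbation. Delfour and Zolésio [1, Thm. 3] computed the right derivative of $g$ at $0$ without convexity or saddle points, under the existence, differentiability and continuity hypotheses (H1)–(H4) recalled below.

Our purpose is to simplify the proof of that theorem. Replacing $G$ by $G-ct$ moves no minimizer and no maximizer, and it lowers both sides of the formula by $c$. So it is enough to show that the formula predicts the correct *sign* of $g(t)-g(0)$. For that we need only one pair $(x,y)$ at which $G$ moves in the right direction between $0$ and $t$.

In § 2 we state the hypotheses and prove a lemma on signs. The theorem is deduced from it in § 3. In § 4 the argument is applied to functionals with saddle points.

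The subject goes back to Danskin [1] and Dem'yanov [1]. The saddle point case is due to Correa and Seeger [1]; for later developments see Delfour and Morgan [1] and Delfour and Zolésio [2, Chap. 10]. The proofs known to us estimate the upper and lower limits of the differential quotient. This is the method of Delfour and Zolésio [1, § 4] and, for related results, of Sturm [1, Lemmas 2.13 and 2.15] and Meitz and Shapiro [1, Prop. 2.1].

The original proof is itself elementary, so the gain is in economy. We dispense with its mean value estimates of the quotient, with the upper and lower derivatives and the sequences realizing them, and with the passages to the limit in those estimates. The only calculus used is that a function with a negative derivative decreases.

Two ingredients are borrowed. Comparing $g$ with $G$ at a pair which is optimal partly at $0$ and partly at $t$ is the idea of Delfour and Zolésio [1, Lemma 2], in the tradition of Danskin. Subtracting a linear function is the classical device which reduces the Mean Value Theorem to Rolle's theorem. We have not seen it used to prove the present theorem.

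*Notation.* A *null sequence* is a sequence in $]0,\tau]$ which tends to $0$. Subsequences are not relabeled. Derivatives at the ends of an interval are one-sided. Semicontinuity is joint in the variables shown, and is only required along sequences.

**2. Sign of the increment of a Min Max.** Let $\mathcal A\subset X$, $\mathcal B\subset Y$, $\tau>0$ and $G:[0,\tau]\times X\times Y\to\mathbb R$ be given. For $0\le t\le\tau$ and $x\in\mathcal A$, put

$$H(t,x)=\sup_{y\in\mathcal B}G(t,x,y),\qquad g(t)=\inf_{x\in\mathcal A}H(t,x),\tag{1}$$

$$A(t)=\{x\in\mathcal A: H(t,x)=g(t)\},\qquad B(t,x)=\{y\in\mathcal B: G(t,x,y)=H(t,x)\}.\tag{2}$$

The first two hypotheses concern existence and differentiability.

(H1) For each $t\in[0,\tau]$ the following sets are nonempty: $A(t)$, the sets $B(t,x)$ with $x\in A(0)$, and the sets $B(0,x)$ with $x\in A(t)$.

(H2) The function $G(\cdot,x,y)$ is differentiable on $[0,\tau]$ whenever, for some $t\in[0,\tau]$, either $x\in A(0)$ and $y\in B(t,x)$, or $x\in A(t)$ and $y\in B(0,x)$.

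By (H1), $g$ is real valued. The other two hypotheses concern continuity. In them $\partial_tG$ is considered only at the pairs $(x,y)$ covered by (H2).

(H3) There is a topology on $Y$ such that, for each $x_0\in A(0)$:

- (i) For each null sequence $\{t_n\}$ there exist $y_0\in B(0,x_0)$ and, along a subsequence, points $y_n\in B(t_n,x_0)$ with $y_n\to y_0$.
- (ii) The map $(t,y)\mapsto\partial_tG(t,x_0,y)$ is upper semicontinuous at each point of $\{0\}\times B(0,x_0)$.

(H4) There are topologies on $X$ and $Y$ such that:

- (i) For each null sequence $\{t_n\}$ there exists $x_0\in A(0)$ with the following property. For each $y_0\in B(0,x_0)$ there are, along a subsequence, points $x_n\in A(t_n)$ and $z_n\in B(0,x_n)$ with $x_n\to x_0$ and $z_n\to y_0$.
- (ii) The map $(t,x,y)\mapsto\partial_tG(t,x,y)$ is lower semicontinuous at each point $(0,x_0,y_0)$ with $x_0\in A(0)$ and $y_0\in B(0,x_0)$.

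The two topologies on $Y$ may differ.

LEMMA 1. *Assume* (H1)–(H4), *and let $\{t_n\}$ be a null sequence.*

(i) *Let $x_0\in A(0)$, and let $y_0$ be given by* (H3)(i). *If $\partial_tG(0,x_0,y_0)<0$, then $g(t_n)<g(0)$ for infinitely many $n$.*

(ii) *Let $x_0$ be given by* (H4)(i), *and let $y_0\in B(0,x_0)$. If $\partial_tG(0,x_0,y_0)>0$, then $g(t_n)>g(0)$ for infinitely many $n$.*

*Proof.* (i) Take the subsequence and the points $y_n$ of (H3)(i). For large $n$, $\partial_tG(\cdot,x_0,y_n)$ is negative on all of $[0,t_n]$. Otherwise infinitely many $n$ would admit $s_n\in[0,t_n]$ with $\partial_tG(s_n,x_0,y_n)\ge0$, contrary to (H3)(ii), since $(s_n,y_n)\to(0,y_0)$. So $G(\cdot,x_0,y_n)$ is strictly decreasing on $[0,t_n]$, and

$$g(t_n)\le H(t_n,x_0)=G(t_n,x_0,y_n)<G(0,x_0,y_n)\le H(0,x_0)=g(0).$$

(ii) Take the subsequence and the points $x_n,z_n$ of (H4)(i). In the same way, (H4)(ii) makes $\partial_tG(\cdot,x_n,z_n)$ positive on $[0,t_n]$ for large $n$, and then

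$$g(0)\le H(0,x_n)=G(0,x_n,z_n)<G(t_n,x_n,z_n)\le H(t_n,x_n)=g(t_n).\qquad\square$$

**3. Derivative of a Min Max at $t=0$.** Write

$$q(t)=\frac{g(t)-g(0)}{t},\qquad L=\inf_{x\in A(0)}\ \sup_{y\in B(0,x)}\partial_tG(0,x,y).\tag{1}$$

THEOREM 1 (Delfour and Zolésio [1, Thm. 3]). *Assume* (H1)–(H4). *Then $L$ is finite, $g$ has a right derivative at $0$, and*

$$dg(0)=\lim_{t\to0^+}q(t)=L.\tag{2}$$

*Proof.* For real $c$, the functional $G-ct$ has the same sets $A(t)$ and $B(t,x)$ as $G$, and it satisfies (H1)–(H4) with the same points and sequences. Passing to it subtracts $c$ from $\partial_tG$, from $L$ and from $q$. Hence (2) follows from this statement:

$$\text{if } L\ne0,\text{ then } g(t)-g(0)\text{ has the sign of } L \text{ for all small } t>0.\tag{3}$$

Indeed, (3) applied to $G-ct$ says that, for every real $c\ne L$, $q(t)$ eventually lies on the same side of $c$ as $L$.

Suppose that (3) fails at every term of a null sequence.

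- If $L<0$, choose $x_0\in A(0)$ such that $\partial_tG(0,x_0,\cdot)<0$ on $B(0,x_0)$. Whichever $y_0$ is given by (H3)(i), Lemma 1(i) yields a contradiction.
- If $L>0$, then whichever $x_0$ is given by (H4)(i), some $y_0\in B(0,x_0)$ has $\partial_tG(0,x_0,y_0)>0$. Lemma 1(ii) yields a contradiction.

This proves (2) in $[-\infty,+\infty]$.

To see that $L$ is finite, fix a null sequence, take $x_0$ from (H4)(i), and then take $y_0$ from (H3)(i). Both parts of Lemma 1 cover this pair. Applied to $G-ct$, they show that no $c$ lies strictly between $\partial_tG(0,x_0,y_0)$ and $\lim q(t)$. Thus $L=\partial_tG(0,x_0,y_0)\in\mathbb R$. $\square$

*Remark* 3.1. The last step also identifies the derivative with the value of $\partial_tG$ at one solution pair. Sturm [1, Thm. 2.10] obtains a conclusion of this form for Lagrangians, under different hypotheses.

*Remark* 3.2. Delfour and Zolésio state (H2) as differentiability in a neighborhood of $0$, and use it on the whole interval in their Lemma 3. We have stated it as they use it. The neighborhood may depend on $(x,y)$ if (H3)(ii) and (H4)(ii) are understood to include the existence of $\partial_tG$ near the points concerned. The proof of Lemma 1 is then unchanged, since it uses the derivative only on $[0,t_n]$ for large $n$.

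Some such uniformity is necessary. Let $\mathcal A$ be a single point and $\mathcal B=[0,\tau]$. Put $G(t,x,y)=t$ if $y=t$, and $G(t,x,y)=0$ otherwise. Each function $G(\cdot,x,y)$ vanishes near $0$, and $\partial_tG=0$ wherever it exists. Since $B(0,x)=\mathcal B$ and $B(t,x)=\{t\}$ for $t>0$, hypotheses (H1), (H3)(i) and (H4)(i) hold. Yet $g(t)=t$ and $L=0$.

**4. The case of a functional with saddle points.** In place of (H1)–(H4), suppose that $G(t,\cdot,\cdot)$ has a saddle point in $\mathcal A\times\mathcal B$ for each $t\in[0,\tau]$. Let $B(t)$ be the set of points of $\mathcal B$ which maximize $\inf_{x\in\mathcal A}G(t,x,\cdot)$. This maximum equals $g(t)$, so that

$$G(t,x,\cdot)\le g(t)\ \text{ on }\mathcal B\ \text{ if }x\in A(t),\qquad G(t,\cdot,y)\ge g(t)\ \text{ on }\mathcal A\ \text{ if }y\in B(t).\tag{1}$$

We prove the following result in the form given by Delfour and Zolésio [1, Thm. 5].

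THEOREM 2 (Correa and Seeger [1]). *Assume that saddle points exist as above, and that $G(\cdot,x,y)$ is differentiable on $[0,\tau]$ for $x\in\bigcup_tA(t)$ and $y\in\bigcup_tB(t)$. Assume also that, for some topologies on $X$ and $Y$:*

(a) *Each null sequence has a subsequence along which some $x_n\in A(t_n)$ converge to a point $x_0\in A(0)$, and some $y_n\in B(t_n)$ converge to a point $y_0\in B(0)$.*

(b) *At each point of $\{0\}\times A(0)\times B(0)$, $\partial_tG$ is lower semicontinuous in $(t,x)$ and upper semicontinuous in $(t,y)$.*

*Then $g$ has a finite right derivative at $0$, and*

$$dg(0)=\sup_{y\in B(0)}\ \inf_{x\in A(0)}\partial_tG(0,x,y)=\inf_{x\in A(0)}\ \sup_{y\in B(0)}\partial_tG(0,x,y).\tag{2}$$

*Proof.* Call the Sup Inf $L^-$ and the Inf Sup $L^+$, so that $L^-\le L^+$. Given a null sequence, extract as in (a). By (b) and (1), arguing as in Lemma 1, we have for large $n$

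$$g(t_n)\le G(t_n,x,y_n)<G(0,x,y_n)\le g(0)\quad\text{if }x\in A(0)\text{ and }\partial_tG(0,x,y_0)<0,$$

$$g(0)\le G(0,x_n,y)<G(t_n,x_n,y)\le g(t_n)\quad\text{if }y\in B(0)\text{ and }\partial_tG(0,x_0,y)>0.$$

Such an $x$ exists when $L^-<0$, and such a $y$ exists when $L^+>0$. Apply this to $G-ct$. Since the null sequence was arbitrary, $q(t)<c$ for all small $t$ when $c>L^-$, and $q(t)>c$ for all small $t$ when $c<L^+$. Therefore $L^-=L^+=\lim q(t)$. The choice $x=x_0$, $y=y_0$ shows, as in Theorem 1, that this limit is the real number $\partial_tG(0,x_0,y_0)$. $\square$
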